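\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Online Natural Gradient as a Kalman Filter:\\
A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ollivier's theorem that the extended Kalman filter
for a fixed parameter, with observations in an exponential family, coincides
with the online natural gradient.

In the static case, the Kalman correction is a gradient step for every value
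that the observation could have taken. Averaging this identity against the
gradient yields the Fisher matrix update. Neither the information filter,
nor the Woodbury identity, nor a formula for the Fisher matrix is needed.

The recurrent case, where the joint filter is matched with real-time
recurrent learning (RTRL), is then deduced from the static one by factoring
the covariance matrix.
\end{abstract}

The \emph{natural gradient} \cite{Ama98} and the \emph{extended Kalman
filter} \cite{Sim06} can both learn the parameter of a statistical model
from a stream of data. Each carries a matrix along with its estimate: a
running average of Fisher matrices for the former, a covariance matrix for
the latter. Ollivier proved that the two algorithms agree at every step
\cite[Thm.~2]{Oll18}. He also proved a counterpart for recurrent models,
in which the gradients are supplied by RTRL \cite[Thm.~12]{Oll18}.

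This text derives both theorems, under their original hypotheses, from one
identity. Let $K$ be the Kalman gain, $P^+$ the updated covariance, and $B$
the Jacobian of the \emph{natural} parameter of the predicted distribution.
The definition of the gain can be rearranged as
\[
K=P^+B^\top .
\]
Applied to the prediction error, this says that the filter takes a gradient
step. The simplification comes from noticing that the update of the matrix
needs no argument of its own: it is an average of the update of the
estimate. Table~\ref{tab:compare} shows what this saves.

\begin{table}[ht]
\small\centering
\begin{tabular}{p{.19\textwidth}p{.42\textwidth}p{.27\textwidth}}
\hline
Step & Proof in \cite{Oll18} & Proof below\\
\hline
\multicolumn{3}{l}{\emph{Static model}}\\
Gradient step & Gradient in the mean parameter, combined with a gain
identity (Prop.~6, Lemmas~7--8) & $K=P^+B^\top$\\
Covariance & Information filter, by the Woodbury identity (Lemma~9)
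& Average of the gradient step\\
Fisher matrix & Computed in the natural parameter, then the mean parameter,
then the state (Appendix, Lemma~10) & Not computed\\
\hline
\multicolumn{3}{l}{\emph{Recurrent model}}\\
Joint covariance & Generalized inverse, Schur complement, block inversion,
further Woodbury identities, limit to singular matrices (Lemmas~13--14,
Cor.~15) & Factor out a matrix and apply the static lemma\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\paragraph*{Related work.}
Theorems~\ref{thm:static} and~\ref{thm:rec} and
Proposition~\ref{prop:rates} are Ollivier's, and so is the formulation of
the algorithms; only the proofs are at issue here. An earlier link between
Kalman filtering and Fisher scoring for exponential families is in
\cite{FK91}. The static theorem has since been recovered from a natural
gradient on a manifold of trajectories \cite{Oll19}, and the same filter
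has been obtained from a variational update in \cite[\S4.4]{JCM24}. A recent
proof in the setting of policy gradients \cite[Thm.~2]{AGCS26} follows the
original plan. The direct proofs known to us all pass through the matrix
$H^\top R^{-1}H$ (notation of Def.~\ref{def:kalman}): they show that the
filter adds it to the inverse covariance, and separately that it is the
Fisher matrix. Averaging replaces both steps. We have not seen this
argument elsewhere.

Its ingredients are classical. The rearrangement $KR=P^+H^\top$, redone
below in one line, is in \cite[\S6.2]{Sim06} and \cite[Lemma~8]{Oll18}.
Differentiating through the natural parameter is usual for generalized
linear models; see also \cite{Mar20,JCM24}. Averaging against the gradient
of the log-likelihood is the device behind the Cram\'er--Rao inequality.

For the recurrent case we use that a filter without process noise preserves
a low-rank factorization of its covariance. This idea comes from
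reduced-rank filtering \cite{PVR98} (see also \cite{BGA17}), and has been
used for joint estimation of states and parameters \cite{MCL08,MC11}. Here
it serves to reduce Ollivier's second theorem to his first.

\paragraph*{Organization of the text.}
Section~\ref{sec:setting} defines the algorithms. The static case is stated
and proved in Section~\ref{sec:static}, where Lemma~\ref{lem:step} holds
the whole argument. Section~\ref{sec:rec} treats recurrent models. The
Appendix proves the two derivative formulas that we use for exponential
families. No result from the works above is assumed.

\section{Problem setting and the two algorithms}
\label{sec:setting}

\subsection{Problem setting}

At each time $t\geq1$ a model receives an input $u_t$ and predicts the law
of an observation $y_t$. This law belongs to an exponential family, with
densities
\begin{equation}
p_\beta(y)=\mathrm{e}^{\beta^\top T(y)}/Z(\beta)
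\end{equation}
with respect to a discrete or continuous reference measure. The natural
parameter $\beta$ ranges over the interior of $\{Z<\infty\}$. As in
\cite{Oll18}, no nontrivial linear combination of the sufficient statistics
$T$ is almost everywhere constant.

Let $\hat y:=\E\,T(y)$ be the mean parameter and let $R:=\Cov T(y)$. Then
\begin{equation}
\label{eq:expfam}
\frac{\partial\ln p_\beta(y)}{\partial\beta}=(T(y)-\hat y)^\top,
\qquad
\frac{\partial\hat y}{\partial\beta}=R .
\end{equation}
Moreover $R$ is positive definite and $\beta$ is a smooth function of
$\hat y$ (Appendix), so we may write $p(y|\hat y)$ for $p_\beta(y)$. The
model computes $\hat y$ through an arbitrary smooth function $h$ with
values in the set of mean parameters.

\paragraph*{General notation.}
Derivatives are Jacobian matrices. In particular a gradient $g$ is a row
vector, and $g^{\otimes2}:=g^\top g$. Positive definite matrices are
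understood to be symmetric.

\subsection{Natural gradient descent}

\begin{defi}[Online natural gradient]
\label{def:natgrad}
Start from $\theta_0$ and a positive definite $J_0$. At time $t\geq1$, let
$\hat y_t:=h(\theta_{t-1},u_t)$, and let $g_t(y)$ be the gradient at
$\theta_{t-1}$ of the loss $\theta\mapsto-\ln p(y|h(\theta,u_t))$. Given
rates $\eta_t>0$ and $0<\gamma_t<1$, set
\begin{align}
\label{eq:J}
J_t&=(1-\gamma_t)J_{t-1}
+\gamma_t\,\E_{y\sim p(y|\hat y_t)}\big[g_t(y)^{\otimes2}\big],\\
\label{eq:theta}
\theta_t&=\theta_{t-1}-\eta_tJ_t^{-1}g_t(y_t)^\top .
\end{align}
\end{defi}

By \eqref{eq:J}, every $J_t$ is positive definite.

\subsection{Kalman filtering}

\begin{defi}[Extended Kalman filter without process noise]
\label{def:kalman}
Let $f$ be a smooth transition function, and start from a state $s_0$ with
covariance $P_0$. At time $t\geq1$, the transition step is
\begin{equation}
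s_{t|t-1}=f(s_{t-1},u_t),\qquad P_{t|t-1}=F_{t-1}P_{t-1}F_{t-1}^\top,
\end{equation}
where $F_{t-1}$ is $\partial f/\partial s$ at $(s_{t-1},u_t)$. Let
$\hat y_t$ and $H_t$ be the values of $h$ and $\partial h/\partial s$ at
$(s_{t|t-1},u_t)$, and let $R_t$ be the covariance of $T(y)$ under
$p(y|\hat y_t)$. The observation step is
\begin{align}
\label{eq:K}
K_t&=P_{t|t-1}H_t^\top\big(H_tP_{t|t-1}H_t^\top+R_t\big)^{-1},\\
\label{eq:P}
P_t&=(\Id-K_tH_t)P_{t|t-1},\\
\label{eq:s}
s_t&=s_{t|t-1}+K_t\,(T(y_t)-\hat y_t).
\end{align}
\end{defi}

The inverse in \eqref{eq:K} exists whenever $P_{t|t-1}$ is positive
semidefinite, which the inductions below guarantee.

\section{The correspondence by averaging: the static case}
\label{sec:static}

\subsection{Statement of the correspondence, static case}

\begin{thm}[Static filter and natural gradient; Ollivier]
\label{thm:static}
Run the filter with $f(s,u)=s$ and $P_0$ positive definite. Run the online
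natural gradient with $\eta_t=\gamma_t=1/(t+1)$, for the same model $h$,
the same exponential family and the same data. If
$(\theta_0,J_0)=(s_0,P_0^{-1})$, then for all $t\geq0$,
\[
\theta_t=s_t,\qquad J_t=P_t^{-1}/(t+1).
\]
\end{thm}

Nothing is assumed about the law of the data or the rank of $H_t$. Other
learning rates are covered by the following equivalence from
\cite[Prop.~3]{Oll18}.

\begin{prop}[Other learning rates]
\label{prop:rates}
Let $\eta_0>0$, and let $\gamma_t=\eta_t\in(0,1)$ for $t\geq1$. In the
static filter, divide $P_{t-1}$ by
$1-\lambda_t:=\eta_{t-1}/\eta_t-\eta_{t-1}$ before step $t$ (fading
memory). If $(s_t,P_t)=(\theta_t,\eta_tJ_t^{-1})$ holds at $t=0$, then it
holds for all $t$.
\end{prop}

\subsection{Proofs for the static case}

The gain and the new covariance do not depend on the value just observed.
We may therefore study one step of the filter with the observation $y$ left
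free, and then integrate over $y$.

\begin{lem}[One observation step]
\label{lem:step}
Let $\theta\mapsto\hat y(\theta)$ be a smooth model. At a fixed $\theta$,
let $H:=\partial\hat y/\partial\theta$ and
$g(y):=-\partial\ln p(y|\hat y)/\partial\theta$, and let $R$ be the
covariance of $T(y)$ under $p(y|\hat y)$. For $P$ positive definite, set
\[
K:=PH^\top(HPH^\top+R)^{-1},\qquad P^+:=(\Id-KH)P .
\]
Then
\begin{align}
\label{eq:step}
K\,(T(y)-\hat y)&=-P^+g(y)^\top\qquad\text{for every }y,\\
\label{eq:cov}
P^+&=\Big(P^{-1}+\E_{y\sim p(y|\hat y)}\big[g(y)^{\otimes2}\big]\Big)^{-1}.
\end{align}
\end{lem}

\begin{proof}
With $B:=\partial\beta/\partial\theta$, the chain rule turns
\eqref{eq:expfam} into
\[
-g(y)=(T(y)-\hat y)^\top B,\qquad H=RB .
\]
By definition $K(HPH^\top+R)=PH^\top$, that is,
\[
KR=(\Id-KH)PH^\top=P^+B^\top R .
\]
Cancelling $R$ leaves $K=P^+B^\top$, which gives \eqref{eq:step}.

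Now multiply \eqref{eq:step} on the right by $-g(y)=(T(y)-\hat y)^\top B$
and average over $y\sim p(y|\hat y)$. The left side becomes $KRB=KH$, and
the right side becomes $P^+\E[g(y)^{\otimes2}]$. Hence
\[
\Id=(\Id-KH)+KH=P^+\big(P^{-1}+\E[g(y)^{\otimes2}]\big),
\]
which is \eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Assume that $s_{t-1}=\theta_{t-1}$ and $P_{t-1}=(tJ_{t-1})^{-1}$, as is the
case for $t=1$. The transition step changes nothing. Apply the lemma to
$h(\cdot,u_t)$ at $\theta_{t-1}$, with $P=P_{t-1}$. By \eqref{eq:cov}, and
then by \eqref{eq:step} at $y=y_t$,
\begin{align*}
P_t^{-1}&=tJ_{t-1}+\E[g_t(y)^{\otimes2}]=(t+1)J_t,\\
s_t&=\theta_{t-1}-P_t\,g_t(y_t)^\top=\theta_t .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Use the same induction with $P=P_{t-1}/(1-\lambda_t)$. Now
$P^{-1}=(1-\eta_t)J_{t-1}/\eta_t$, so \eqref{eq:cov} gives
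$P_t^{-1}=J_t/\eta_t$, and \eqref{eq:step} gives $s_t=\theta_t$.
\end{proof}

\section{The correspondence by factorization: the recurrent case}
\label{sec:rec}

\subsection{Recurrent models and RTRL}

A recurrent model has an internal state that evolves by
$z_t=\Phi(z_{t-1},\theta,u_t)$, with $\Phi$ smooth, and it predicts the mean
parameter $h(z_t)$. In \cite{Oll18} the whole state is called $\hat y_t$ and
$h$ selects some of its coordinates; any smooth $h$ is allowed here. RTRL
tracks the sensitivity of the state to the parameter through a matrix
$G_t$.

\begin{defi}[Natural gradient RTRL with state correction]
\label{def:rtrl}
Start from $\theta_0$, $z_0$, a positive definite $J_0$, and $G_0=0$. At
time $t\geq1$, set
\begin{equation}
z_{t|t-1}=\Phi(z_{t-1},\theta_{t-1},u_t),\qquad
G_t=\frac{\partial\Phi}{\partial\theta}
+\frac{\partial\Phi}{\partial z}\,G_{t-1},
\end{equation}
with derivatives taken at $(z_{t-1},\theta_{t-1},u_t)$, and
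\begin{equation}
\label{eq:rtrlgrad}
\hat y_t=h(z_{t|t-1}),\qquad
g_t(y)=-\left.\frac{\partial\ln p(y|h(z))}{\partial z}
\right|_{z_{t|t-1}}G_t .
\end{equation}
Compute $J_t$ and $\theta_t$ by \eqref{eq:J}--\eqref{eq:theta} with
$\gamma_t=\eta_t$. Finally, correct the state:
\begin{equation}
z_t=z_{t|t-1}+G_t\,(\theta_t-\theta_{t-1}).
\end{equation}
\end{defi}

\subsection{Statement of the correspondence, recurrent case}

\begin{thm}[Joint filter and natural gradient RTRL; Ollivier]
\label{thm:rec}
Run Definition~\ref{def:rtrl} with $\eta_t=1/(t+1)$. On the same data, run
the filter on the pair $s=(\theta,z)$, with transition
$f(s,u)=(\theta,\Phi(z,\theta,u))$ and prediction $h(z)$, from
$s_0=(\theta_0,z_0)$ and $P_0=\diag(J_0^{-1},0)$. Then for all $t\geq0$,
\begin{equation}
\label{eq:joint}
s_t=(\theta_t,z_t),\qquad
P_t=\eta_t\begin{pmatrix}
J_t^{-1}&J_t^{-1}G_t^\top\\
G_tJ_t^{-1}&G_tJ_t^{-1}G_t^\top
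\end{pmatrix}.
\end{equation}
\end{thm}

\subsection{Proof for the recurrent case}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Put $A_t:=\begin{pmatrix}\Id\\G_t\end{pmatrix}$ and
$C_t:=\eta_tJ_t^{-1}$, so that the claim on the covariance reads
$P_t=A_tC_tA_t^\top$. Both claims in \eqref{eq:joint} hold at time $0$;
assume them at time $t-1$.

The transition step gives $s_{t|t-1}=(\theta_{t-1},z_{t|t-1})$, so the two
algorithms make the same prediction $\hat y_t$. Moreover
\[
F_{t-1}A_{t-1}=
\begin{pmatrix}\Id&0\\
\partial\Phi/\partial\theta&\partial\Phi/\partial z\end{pmatrix}
\begin{pmatrix}\Id\\G_{t-1}\end{pmatrix}=A_t,
\]
so that $P_{t|t-1}=A_tC_{t-1}A_t^\top$. Substitute this in
\eqref{eq:K}--\eqref{eq:P}. Writing $H:=H_tA_t$ and
$K:=C_{t-1}H^\top(HC_{t-1}H^\top+R_t)^{-1}$, we get
\[
K_t=A_tK,\qquad P_t=A_t\,(\Id-KH)C_{t-1}\,A_t^\top .
\]

Here $K$ and $(\Id-KH)C_{t-1}$ are the matrices $K$ and $P^+$ of
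Lemma~\ref{lem:step}, for $P=C_{t-1}$ and the static model
\[
\theta\mapsto h\big(z_{t|t-1}+G_t(\theta-\theta_{t-1})\big).
\]
Indeed, at $\theta_{t-1}$ this model has value $\hat y_t$ and Jacobian $H$,
and its loss gradient is the $g_t(y)$ of \eqref{eq:rtrlgrad}. By
\eqref{eq:cov},
\[
(\Id-KH)C_{t-1}=\big(tJ_{t-1}+\E[g_t(y)^{\otimes2}]\big)^{-1}=C_t,
\]
so $P_t=A_tC_tA_t^\top$. By \eqref{eq:s} and \eqref{eq:step},
\[
s_t=s_{t|t-1}-A_tC_t\,g_t(y_t)^\top
=s_{t|t-1}+A_t(\theta_t-\theta_{t-1})=(\theta_t,z_t).\qedhere
\]
\end{proof}

\appendix
\section{Appendix: two derivatives for exponential families}

On the interior of $\{Z<\infty\}$, which is convex, the integral defining
$Z$ can be differentiated any number of times under the integral sign. Thus
$\partial\ln Z/\partial\beta=\hat y^\top$, which gives the first formula in
\eqref{eq:expfam}. The second follows from the first:
\[
\frac{\partial\hat y}{\partial\beta}
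=\E\Big[T(y)\,\frac{\partial\ln p_\beta(y)}{\partial\beta}\Big]
=\E\big[T(y)(T(y)-\hat y)^\top\big]=R .
\]
For $v\neq0$, the number $v^\top Rv$ is the variance of the nonconstant
variable $v^\top T(y)$, so $R$ is positive definite. Consequently $\ln Z$ is
strictly convex, its gradient $\beta\mapsto\hat y$ is injective, and the
inverse map is smooth by the inverse function theorem.

\end{document}
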